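# Sketching Is Communication-Optimal for Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent finds an $\epsilon$-stationary point of an $L$-smooth loss with initial gap $\Delta$ in $O(T)$ steps, where $T=L\Delta/\epsilon^2$. In federated learning (FL), each step costs $d$ numbers per client. Sketching can replace $d$ by the intrinsic dimension $\mathcal I$ of the Hessian. Known lower bounds that multiply a per-step cost by $T$ restrict both the optimizer and the compressor, so they leave open whether some other protocol could communicate far less.

We determine the communication complexity for arbitrary randomized protocols, up to a factor $\log n$ in the number $n$ of clients. We prove that $\Omega(n\mathcal I T)$ bits are necessary whenever $\mathcal I\gtrsim\log^2(nT)$, even with free broadcast, unlimited interaction and unlimited local computation. A one-dimensional Gaussian sketch achieves $O(n\mathcal I T\log n)$ bits, with no dependence on $d$ or on client heterogeneity. In particular, two clients need $\Theta(dL\Delta/\epsilon^2)$ bits for general smooth losses. When every client loss is $L$-smooth, we obtain a lower bound of $\Omega(\sqrt n\,dT)$ bits, which matches the number of coordinates sent by variance-reduced methods.

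## 1 Introduction

In federated learning [20], $n$ clients hold losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and jointly optimize $F=\frac1n\sum_i f_i$. For nonconvex $F$, the standard goal is a point with $\|\nabla F(x)\|\le\epsilon$. Distributed gradient descent reaches one after sending $O(ndT)$ numbers, and much of the FL literature aims to reduce this product.

On the algorithmic side, quantization [1] and sketching [24] shorten the messages. Their worst-case analyses typically lose the savings through a larger number of rounds. A real gain appears when the Hessian has few large eigenvalues, since the cost of sketching is then governed by the sum of the absolute eigenvalues [10, 19, 25, 31].

On the lower-bound side, $\Omega(T)$ oracle calls are necessary [9]. This does not bound communication, because a client knows its whole loss and may send any function of it. The bounds of [15, 27] account for compression, but they have two limitations. First, they concern zero-respecting methods, which may use a coordinate only after a gradient or a message has exposed it. Second, messages must pass through a prescribed type of compressor. To our knowledge, it has remained open whether an unrestricted protocol must pay separately for each of the $T$ steps, even for two clients.

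We show that it must. Our main theorem gives **a lower bound of $\Omega(n\mathcal I L\Delta/\epsilon^2)$ bits for every protocol**, and a simple sketching method matches it up to $\log n$. Counting the possible answers cannot prove such a bound: for our instances the answer can be described in $O(\mathcal I\log T)$ bits. We instead force the clients to follow $\Omega(T)$ pointers, each costing $\Omega(n\mathcal I)$ bits, and embed all the pointers in the same $\mathcal I$ coordinates. A multiscale construction allows these coordinates to be reused without increasing the smoothness constant.

Section 2 reviews earlier work. Section 3 states the two bounds and reduces the lower bound to two lemmas. Section 4 gives consequences for standard FL problem classes, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Related Work

**Sketching and Intrinsic Dimension.** Rates controlled by the Hessian spectrum are known for common random reconstruction [31], sketched gradient methods [25], sketched adaptive methods [10] and zeroth-order FL [19]. Our spectral assumption follows the intrinsic dimension of [10]. These works give upper bounds. Our algorithm is in the same spirit and combines Gaussian smoothing [21] with comparisons along a random line [6]. Its analysis counts bits, uses only pointwise bounds on the Hessian of the average, and has no $\log d$ factor.

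**Lower Bounds in Distributed Optimization.** Tsitsiklis and Luo [26] initiated the study of bit complexity in optimization. Later unrestricted bounds concern convex and linear-algebraic problems [12, 17], and [2] studies the number of rounds. For nonconvex problems, the closest results are the restricted bounds [15, 27]. In the incremental oracle model, [23] proves a $\sqrt n$ lower bound under individual smoothness by spreading a hidden signal weakly over all components. Our additive shares play a similar role for communication.

**Hidden Paths and Pointer Chasing.** Hiding a path in a continuous landscape goes back to [14, 28]. Successor and predecessor pointers are used in this way in [16], and [8] studies stationary points in low dimension. Communication lower bounds for local search and potential games appear in [3, 4], but they do not give the rate in $L$, $\Delta$ and $\epsilon$. Our communication argument proceeds pointer by pointer, as in [22, 30]; see [11] for pointer chasing with unlimited interaction. Our reuse of memory through checkpoints at many scales is reminiscent of reversible simulation [5].

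## 3 Communication Complexity of Stationary Points

We first fix the model, and then give the upper and lower bounds. Throughout, $n\ge2$.

**Definition 1 (Protocol).** Client $i$ knows the entire function $f_i$. The clients share random coins and write bits on a public blackboard. The blackboard and the coins determine who writes next, and the bit written is any measurable function of these and of the writer's loss. The output $\hat x$ is a function of the final blackboard and the coins. The *cost* is the maximum number of bits written. A protocol *solves* a class of instances if $\mathbb P(\|\nabla F(\hat x)\|\le\epsilon)\ge2/3$ on every instance of the class.

This covers a server that holds no data and broadcasts for free. Our assumptions concern only the average $F$, which we take to be $C^2$.

**Assumption 1 (Bounded Gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\|\nabla^2F(x)\|\le L$ for all $x$.

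**Assumption 3 (Intrinsic Dimension).** For all $x$, the eigenvalues of $\nabla^2F(x)$ satisfy $\sum_k|\lambda_k|\le\mathcal IL$, where $1\le\mathcal I\le d$.

For $\mathcal I=d$, Assumption 3 follows from Assumption 2. We write $T=L\Delta/\epsilon^2$ and $S=\mathcal IL$.

### 3.1 Warm Up: Upper Bound by a One-Dimensional Sketch

> **Algorithm 1: Sketched Sign Descent**
>
> **Hyperparameters:** $\eta=\epsilon/(100S)$, $\tau=\eta^2S$, $K=\lceil\Delta/\tau\rceil$.
>
> Set $x_0=0$. For $k=0,\dots,K-1$:
>
> 1. **Sketch:** Draw a shared $\xi_k\sim\mathcal N(0,I_d)$. Client $i$ computes $D_{i,k}=\frac12\big(f_i(x_k+\eta\xi_k)-f_i(x_k-\eta\xi_k)\big)$.
> 2. **Aggregate:** Compute an estimate $\hat Z$ of $\sum_i\lfloor D_{i,k}/\tau\rfloor$ by Lemma 5.
> 3. **Update:** Set $x_{k+1}=x_k-\eta s_k\xi_k$, where $s_k=1$ if $\hat Z>0$ and $s_k=-1$ otherwise.
>
> **Output:** a uniformly random point among $x_0,\dots,x_{K-1}$.

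**Theorem 1.** *Let $T\ge1$. Algorithm 1, stopped after $O(n\mathcal IT\log n)$ bits, solves the class defined by Assumptions 1–3.*

The proof is in Appendix B.

**Remark 1.** The bound holds in every dimension $d$. The client gradients may be arbitrarily large, and the eigenvectors of the Hessian may vary with $x$.

### 3.2 Main Result: Lower Bound for Arbitrary Protocols

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. If $T\ge c_1$ and $c_1\log^2(nT)\le\mathcal I\le d$, then every protocol that solves the class defined by Assumptions 1–3 has cost at least*
$$c_2\,n\,\mathcal I\,\frac{L\Delta}{\epsilon^2}.$$
*This remains true if every $f_i$ is promised to be $C^\infty$ with $\|\nabla^2f_i\|\le\sqrt n\,L$.*

**Remark 2.** For a fixed number of clients, Theorems 1 and 2 show that the complexity in this range is $\Theta(S\Delta/\epsilon^2)$. Thus the nuclear norm of the Hessian determines the number of bits, just as the spectral norm determines the number of oracle calls.

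The proof uses a communication game and an embedding of that game into smooth losses. Fix integers $N$ and $b$, and put
$$r=e^{-100},\qquad \delta=\frac1{100nN},\qquad b_*=\lceil2\ln(b/\delta)\rceil .$$
Call dimensions $b(1),\dots,b(N)\in[b_*,b]$ *admissible* if consecutive ones differ by a factor of at most 2. For $v\in\mathbb R^k$, write $\bar v=v/(20\sqrt k)$.

**Definition 2 (Shared Pointer Game).** For $i\in[n]$ and $t\in[N]$, draw independent *shares* $g_{i,t}\sim\mathcal N(0,I_{b(t)})$. The $t$-th *key* is
$$\kappa_t=n^{-1/2}\sum_ig_{i,t}.$$
Let $(g'_{i,t})_i$ be a conditionally independent copy of $(g_{i,t})_i$ given $\kappa_t$.

Client $i$ receives $w_{i,0}=g_{i,1}$ and $N$ tables. Its table $t$ starts with $m_t=\lceil e^{40b(t)}\rceil$ independent standard Gaussian *decoy* rows. One uniformly random row is then overwritten by the *planted* row
$$w_{i,t}=(\kappa_t,\ g'_{i,t-1},\ g_{i,t+1}).$$
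Components with index $0$ or $N+1$ are omitted. Decoys and positions are independent across clients and tables. The first component of a row is its *label*.

The instance is *regular* if two conditions hold:

- Every component $v$ of every row, including $w_{i,0}$, has $\|\bar v\|\le1$.
- For each $t$, the point $\bar\kappa_t$ and the normalized decoy labels of all $n$ tables numbered $t$ are pairwise more than $6r$ apart.

Clients who know $\kappa_t$ can locate their planted rows and add their shares to obtain $\kappa_{t+1}$. The first lemma says that they cannot do much better.

**Lemma 1.** *For admissible dimensions, the instance is regular with probability at least $0.99$. A protocol of cost at most $n\sum_{t<N}b(t)$ outputs a point within $6r$ of $\bar\kappa_N$ with probability at most $0.05$.*

The second lemma turns the tables into losses whose stationary points all reveal the last key.

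**Lemma 2.** *There are absolute constants $B\ge2$, $C_1\ge1$ and $\epsilon_0\in(0,1)$ such that the following holds. For each $J\ge1$ there is an $N\le3B^J$ such that, whenever $(J+1)(b_*+2)\le b$, there exist:*

- *admissible dimensions with $\sum_{t<N}b(t)\ge bB^J$, and*
- *a rule by which client $i$ builds a $C^\infty$ function $f_i$ of at most $7Bb$ variables from its own input.*

*On every regular instance:*

1. *$\|\nabla^2F\|\le C_1$ and $\|\nabla^2f_i\|\le C_1\sqrt n$ everywhere.*
2. *$F(0)-\inf F\le C_1B^J$.*
3. *If $\|\nabla F(x)\|\le\epsilon_0$, then $\|y_N(x)-\bar\kappa_N\|\le3r$, where $y_N$ is a fixed linear map.*

We prove the lemmas in Appendices C and D, and describe the embedding here. One coordinate is a clock, and the others form registers. The gradient moves the clock forward when the current register holds the correct key, and backward otherwise. Each correct key pulls the neighboring registers to their own correct keys.

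Pushing the clock backward builds up a barrier around the key. This barrier must be removed before the register is reused, and removal is safe only while a steeper barrier is rising. We therefore arrange the keys in levels. Keys of higher level are rarer, have steeper barriers, and occupy wider registers of lower dimension. The widths keep the curvature bounded, while the contributions of the levels to the gap and to the dimension are summable.

*Proof of Theorem 2.* Let $J$ be the largest integer with $B^J\le\epsilon_0^2T/C_1^2$, and let $b=\lfloor\mathcal I/(7B)\rfloor$. Then $J=O(\log T)$ and $b_*=O(\log(nT)+\log b)$. For $c_1$ large enough, $J\ge1$ and $(J+1)(b_*+2)\le b$.

Put $\nu=C_1\epsilon/(\epsilon_0L)$ and give client $i$ the loss
$$\tilde f_i(x)=\frac{\nu\epsilon}{\epsilon_0}\,f_i(x/\nu),$$
extended to $\mathbb R^d$ by ignoring the extra coordinates. This multiplies gradients by $\epsilon/\epsilon_0$ and Hessians by $L/C_1$.

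On a regular instance, the average is therefore $L$-smooth, and its Hessian has rank at most $\mathcal I$. Its gap is at most $C_1^2\epsilon^2B^J/(\epsilon_0^2L)\le\Delta$. Each $\tilde f_i$ is $\sqrt nL$-smooth.

By Lemma 2, a protocol that solves the class locates $\bar\kappa_N$ to within $3r$ with probability at least $0.99\cdot\frac23$. By Lemma 1, its cost exceeds $nbB^J=\Omega(n\mathcal IT)$. $\square$

**Remark 3.** The bound also holds if only one client must know $\hat x$. That client can post $y_N(\hat x/\nu)$ to accuracy $3r$ using $O(b)$ more bits, which is negligible for large $c_1$.

## 4 Application in FL: Limits of Gradient Compression

We now specialize to the two smoothness conditions under which compressed methods are usually analyzed.

### 4.1 Smooth Average Loss

Taking $\mathcal I=d$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $T\ge c_1$ and $d\ge c_1\log^2(nT)$. Under Assumptions 1 and 2, the communication complexity is $\Omega(ndT)$ and $O(ndT\log n)$.*

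**Remark 4.** In the worst case, no combination of compression, local training and error feedback improves on uncompressed gradient descent by more than a constant times the number of bits per coordinate. The hard instances need only polylogarithmic dimension, whereas the chain construction of [9] uses a new coordinate for each step.

### 4.2 Smooth Client Losses

**Corollary 2.** *Let $T\ge c_1\sqrt n$ and $d\ge c_1\log^2(nT)$. Suppose Assumption 1 holds and every $f_i$ is $L$-smooth. Then every protocol that solves this class has cost at least $c_2\sqrt n\,dT$.*

*Proof.* Apply Theorem 2 with $\mathcal I=d$ and with $L/\sqrt n$ in place of $L$. $\square$

**Remark 5.** PAGE [18] evaluates $O(n+\sqrt nT)$ client gradients, so it sends $O(\sqrt n\,dT)$ coordinates in this range. MARINA [13] attains the same count by sparsification when $n\le d^2$. Corollary 2 shows that these counts are optimal among all protocols, up to the number of bits per coordinate.

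## 5 Conclusion

Finding a stationary point in FL requires $\Omega(n\mathcal IL\Delta/\epsilon^2)$ bits, and Gaussian sketching attains this up to a factor $\log n$. We have not closed that factor, and we do not treat $\mathcal I\ll\log^2(nT)$. Our constants are absolute but extremely large, and the hard losses are built from exponentially long tables. Finding natural losses that are equally hard is a direction for future work.

## Appendix A: Probabilistic Tools

We use the following entropy power inequality for maximal densities.

**Lemma 3 (Bobkov and Chistyakov [7]).** *Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^k$ with densities bounded by $M_1,\dots,M_m$. Their sum has density bounded by $M$, where $M^{-2/k}=e^{-1}\sum_iM_i^{-2/k}$.*

We also use two standard estimates. For $g\sim\mathcal N(0,I_k)$, any $a\ge0$ and any fixed $y$,
$$\mathbb P(\|g\|>\sqrt k+a)\le e^{-a^2/2},\qquad \mathbb P(\|\bar g-y\|\le6r)\le(120\sqrt e\,r)^k\le e^{-94k}.\tag{1}$$
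The second holds because the density of $g$ is at most $(2\pi)^{-k/2}$ and the unit ball has volume at most $(2\pi e/k)^{k/2}$.

**Lemma 4 (Planting).** *Let $E$ be an event of probability $p>0$, determined by $m$ independent rows with law $\mu$ and by further independent variables. Let $p(w)$ be its probability after a uniformly random row is overwritten by $w$. Then*
$$\mu\{w:p(w)<(1-\delta)p\}\le\frac1\delta\sqrt{\frac{\ln(1/p)}{2m}}.$$

*Proof.* Given $E$, a uniformly random row has density $p(w)/p$ with respect to $\mu$. By convexity and superadditivity of relative entropy, its divergence from $\mu$ is at most $\ln(1/p)/m$. Its total variation distance from $\mu$ is at least $\delta$ times the measure in question. Pinsker's inequality gives the claim. $\square$

## Appendix B: Proof of Theorem 1

### B.1 The Aggregation Step

We use linear hashing, as is customary for sums of integers (see [29]).

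**Lemma 5.** *Suppose the clients hold integers $Z_i$ with sum $Z$. They can compute an estimate $\hat Z$ that equals $Z$ with probability at least $3/4$, always using $O(n\log(2n+|Z|))$ bits.*

*Proof.* In attempt $k=1,2,\dots$, let $M_k=(4n)^{2^k}$ and $\alpha_k=2^{-k-4}$. The clients post $Z_i\bmod M_k$. This determines the integer $\hat Z\in(-M_k/2,M_k/2]$ congruent to $Z$.

Next they draw a shared uniform $\vartheta\in[0,1]$ and post $\vartheta Z_i\bmod1$ to accuracy $\alpha_k/n$. They stop if the sum of these values is within $\alpha_k$ of $\vartheta\hat Z$ modulo 1.

A correct candidate is always accepted. An incorrect one is accepted with probability at most $4\alpha_k$, because $\vartheta(Z-\hat Z)$ is then uniform modulo 1. These probabilities sum to $1/4$. Attempt $k$ costs $O(n\log M_k)$ bits, these costs grow geometrically, and the procedure has stopped once $M_k>2|Z|$. $\square$

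### B.2 Bounding One Step

Fix $x$, let $\xi\sim\mathcal N(0,I_d)$, and put
$$F_\eta(x)=\mathbb EF(x+\eta\xi),\qquad D=\tfrac12\big(F(x+\eta\xi)-F(x-\eta\xi)\big).$$
By the heat equation and Assumption 3, $|F_\eta-F|\le\eta^2S/2=\tau/2$ everywhere. The function $F_\eta-F$ is $2L$-smooth and has oscillation at most $\tau$, so
$$\|\nabla F_\eta-\nabla F\|\le\sqrt{4L\tau}\le2\eta S.$$

Let $v$ be a unit vector along $\nabla F_\eta(x)$, and write $\xi=av+\xi^\perp$. As a function of $(a,\xi^\perp)$, the variable $D$ satisfies $\mathbb E\,\partial_aD=\eta\|\nabla F_\eta(x)\|$ and $|\partial_a^2D|\le\eta^2L$. Since $\mathbb E|a|=\sqrt{2/\pi}$,
$$
\begin{aligned}
\mathbb E|D|&\ge\tfrac12\,\mathbb E|D(a,\xi^\perp)-D(-a,\xi^\perp)|\\
&\ge\sqrt{2/\pi}\;\mathbb E\,\partial_aD(0,\xi^\perp)-\tfrac12\eta^2L\\
&\ge\sqrt{2/\pi}\;\eta\|\nabla F_\eta(x)\|-\big(\tfrac2\pi+\tfrac12\big)\eta^2L\\
&\ge\tfrac34\eta\|\nabla F(x)\|-3\tau.
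\end{aligned}\tag{2}
$$

The integer sum $Z$ in Algorithm 1 lies in $(nD/\tau-n,\ nD/\tau]$, so it has the sign of $D$ whenever $|D|>\tau$. Lemma 5 therefore gives $\mathbb E[sD\mid\xi]\ge|D|/2-3\tau/2$ in all cases. For $s=\pm1$,
$$F(x-\eta s\xi)=\tfrac12\big(F(x+\eta\xi)+F(x-\eta\xi)\big)-sD.$$
Hence
$$\mathbb EF(x-\eta s\xi)\le F(x)+2\tau-\tfrac12\mathbb E|D|.\tag{3}$$

### B.3 Bounding the Error and the Cost

Let $D_k$ be the value of $D$ in step $k$. Summing (3) gives $\sum_k\mathbb E|D_k|\le2\Delta+4K\tau\le6K\tau$. Substituting this into (2) yields
$$\mathbb E\|\nabla F(\hat x)\|\le12\tau/\eta=0.12\,\epsilon.$$

Step $k$ costs $O(n(\log n+|D_k|/\tau))$ bits, so the expected total is $O(nK\log n)$. Stop the protocol at ten times this bound. By Markov's inequality, it fails with probability at most $0.12+0.1<1/3$. Finally, $K=\lceil10^4\mathcal IT\rceil$. $\square$

## Appendix C: Communication Analysis

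This appendix proves Lemma 1.

### C.1 Regularity

Every component of every row is marginally standard Gaussian. The components associated with index $t$ occur in tables $t-1$, $t$ and $t+1$, or in $w_{i,0}$. There are at most $7ne^{80b(t)}$ of them. By (1), each has normalized norm above 1 with probability at most $e^{-180b(t)}$.

The key $\kappa_t$ and the decoy labels of the tables numbered $t$ are independent, and they form at most $2n^2e^{80b(t)}$ pairs. By (1) again, the instance is irregular with probability at most
$$7nNe^{-100b_*}+2n^2Ne^{-14b_*}\le0.01.$$

### C.2 An Experiment with Delayed Planting

Fix the coins. We may assume that the protocol is defined on all inputs and writes exactly $n\sum_{t<N}b(t)$ bits. Divide the bits into rounds, where round $t<N$ has $nb(t)$ bits and round $N$ is empty. Let $\Pi_t$ be the transcript of the first $t$ rounds.

For a partial transcript $\Pi$, let $p_i(\Pi\mid t)$ be the probability that client $i$ would write its bits in $\Pi$ if only $w_{i,0},\dots,w_{i,t}$ were planted, with the later tables containing only decoys. The probability is over decoys and positions, so $p_i(\Pi\mid t)$ is a function of those planted rows. Given all planted rows, the real transcript has probability $\prod_ip_i(\Pi_N\mid N)$.

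In the *delayed experiment*, the planted rows have the same law as in the game. Before round $t$, each client resamples its decoys and positions with only rows $0,\dots,t-1$ planted, conditioned on consistency with $\Pi_{t-1}$. It then continues the protocol. If the conditioning event has probability zero, the client writes zeros.

Given the planted rows and $\Pi_{t-1}$, round $t$ has probability $\prod_i\lambda_{i,t}$. Each factor $\lambda_{i,t}\in[0,1]$ depends only on $\Pi_t$ and $w_{i,0},\dots,w_{i,t-1}$, and
$$\lambda_{i,t}=\frac{p_i(\Pi_t\mid t-1)}{p_i(\Pi_{t-1}\mid t-1)}$$
whenever the denominator is positive. When all denominators are positive, the likelihood ratio of the real experiment to the delayed one is
$$\prod_{i=1}^n\prod_{t=1}^N\frac{p_i(\Pi_t\mid t)}{p_i(\Pi_t\mid t-1)}.\tag{4}$$
Unless stated otherwise, probabilities below refer to the delayed experiment.

### C.3 Bounding the Density of a Planted Row

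Let $\mathcal H_t$ consist of $\Pi_{t-1}$, all shares $g$ of index less than $t$, and all shares $g'$ of index less than $t-1$. The shares $(g_{k,t})_k$ are independent of $\mathcal H_t$, since $\Pi_{t-1}$ uses only rows of index at most $t-2$.

Given $\mathcal H_t$ and the bits of round $t$, the factor $\lambda_{k,t}$ is a function of $g_{k,t}$ alone. Let $\hat\lambda_k\le1$ be its Gaussian average. Then, given $(\mathcal H_t,\Pi_t)$, the shares $g_{k,t}$ are independent, with densities at most $(2\pi)^{-b(t)/2}/\hat\lambda_k$.

Define the events
$$E_t=\Big\{\prod_k\hat\lambda_k\ge4^{-nb(t)}\Big\},\qquad E_t'=\Big\{\prod_k\lambda_{k,t}\ge4^{-nb(t)}\Big\}.$$
Each product is a conditional probability of the realized round, which has at most $2^{nb(t)}$ possible values. Each event therefore fails with probability at most $2^{-nb(t)}\le\delta$.

Fix a client $i$, condition on $\mathcal G=(\mathcal H_t,\Pi_t,g_{i,t})$, and suppose $E_t$ holds. Apply Lemma 3 to the vectors $g_{k,t}/\sqrt n$ with $k\ne i$. By the arithmetic–geometric mean inequality, the density of $\kappa_t$ is bounded by a number $M$ with
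$$M^{-2/b(t)}=\frac{2\pi}{en}\sum_{k\ne i}\hat\lambda_k^{2/b(t)}\ge\frac{2\pi(n-1)}{en}\,4^{-2n/(n-1)}\ge\frac1{256}.$$

The other two components of $w_{i,t}$ are conditionally independent of $\kappa_t$ and of each other. Their laws are $\mathcal N(\kappa_{t-1}/\sqrt n,(1-1/n)I)$ and $\mathcal N(0,I)$, whose densities are at most 1. Hence $w_{i,t}$ has conditional density at most $16^{b(t)}$.

Let $k_t\le5b(t)$ be the dimension of a row of table $t$, and let $\mu_t$ be the standard Gaussian law on $\mathbb R^{k_t}$. On the ball of radius $2\sqrt{k_t}$, the density of $\mu_t$ is at least $e^{-3k_t}$. Thus, on $E_t$, every set $A$ determined by $\mathcal G$ satisfies
$$\mathbb P\big(w_{i,t}\in A,\ \|w_{i,t}\|\le2\sqrt{k_t}\ \big|\ \mathcal G\big)\le e^{18b(t)}\mu_t(A).\tag{5}$$
Unconditionally, $w_{i,t}$ has law $\mu_t$. By (1), it leaves this ball with probability at most $e^{-b_*/2}\le\delta$.

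### C.4 Bounding the Likelihood Ratio

Let $G_{i,t}$ be the event $p_i(\Pi_t\mid t)\ge(1-\delta)\,p_i(\Pi_t\mid t-1)$. If $E'_{t'}$ holds for all $t'\le t$ and $G_{i,t'}$ holds for all $t'<t$, then telescoping gives
$$p_i(\Pi_t\mid t-1)\ge4^{-nNb}(1-\delta)^N\ge e^{-2nNb}.\tag{6}$$

The quantity $p_i(\Pi_t\mid t-1)$ is determined by $\mathcal G$, and so is the set $A$ of values of $w_{i,t}$ that violate $G_{i,t}$. Whenever (6) holds, Lemma 4 gives
$$e^{18b(t)}\mu_t(A)\le\delta^{-1}\sqrt{nNb}\;e^{-2b(t)}\le\delta.$$
By (5), the probability that $E_t$ and (6) hold while $G_{i,t}$ fails is at most $2\delta$.

Considering the first failure, all the events $E_t$, $E'_t$ and $G_{i,t}$ hold except with probability $2N\delta+2nN\delta\le0.03$. When they all hold, (4) is at least $(1-\delta)^{nN}\ge0.99$. The joint laws of planted rows and transcript in the two experiments are therefore within total variation distance $0.04$.

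In the delayed experiment, $\kappa_N$ is independent of $\Pi_N=\Pi_{N-1}$. By (1), the output is within $6r$ of $\bar\kappa_N$ with probability at most $0.01$. In the real experiment this probability is at most $0.05$. $\square$

## Appendix D: Optimization Analysis

This appendix proves Lemma 2. We write $u_t=\bar\kappa_t$.

### D.1 Construction

**Cutoffs.** Let $\rho$ be the distribution function of the standard mollifier on $[-1,1]$. It is $C^\infty$, equals 0 on $(-\infty,-1]$, equals 1 on $[1,\infty)$, and satisfies $\rho(0)=1/2$ and $0\le\rho'\le1$. Since $\rho'$ is even, unimodal and positive on $(-1,1)$, there is a constant $c_\rho\ge1$ with
$$\rho(z)\le c_\rho\rho'(z)\quad(z\le\tfrac12),\qquad1-\rho(z)\le c_\rho\rho'(z)\quad(z\ge-\tfrac12).\tag{7}$$

Let $\psi(y)=\rho(2-\|y\|/r)$. This bump equals 1 for $\|y\|\le r$, vanishes for $\|y\|\ge3r$, and has $\|\nabla\psi\|\le1/r$. Let
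$$\chi(y)=\frac y{\|y\|}\int_0^{\|y\|}\big(1-\rho(a-3)\big)\,da.$$
Then $\chi(y)=y$ for $\|y\|\le2$, and $\|\chi\|\le3$. The Jacobian $\mathrm D\chi$ is symmetric with norm at most 1. Since these maps are radial, the Hessians of $\psi$ and of $\langle v,\chi\rangle$, for unit $v$, have norms bounded independently of the dimension.

**Constants.** Set
$$Q=800,\qquad B=2Q^3,\qquad\theta=\frac{r^2}{30c_\rho},\qquad\epsilon_0=\frac\theta2.$$
We also use a sufficiently large absolute constant $\Lambda$. The letter $C$ denotes absolute constants that do not depend on $\Lambda$, while $O(\cdot)$ may depend on $\Lambda$.

**Levels.** Define words by $\mathbf l_0=(0)$ and $\mathbf l_j=(j,\mathbf l_{j-1},\dots,\mathbf l_{j-1},j)$, with $B$ copies of $\mathbf l_{j-1}$. Write $\mathbf l_J=(j(1),\dots,j(N))$, and call $j(t)$ the *level* of $t$.

Consecutive levels differ by at most one. There are $B^J$ indices of level 0 and $2B^{J-j}$ indices of each level $j\ge1$, so $N\le3B^J$.

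If $j(t)<J$, the *closer* $\mathrm{cl}(t)$ is the last position of the copy of $\mathbf l_{j(t)+1}$ that contains $t$. Each position closes at most $2B$ indices.

Level $j$ has the following parameters.

| Dimension | Radius | Phase length | Slope |
|---|---|---|---|
| $b_j=\max\{\lceil b/2^j\rceil,b_*\}$ | $R_j=Q^{2j}$ | $\ell_j=\Lambda^2Q^{3j}$ | $h_j=8Q^j$ |

We write $b(t)$, $R(t)$, $\ell(t)$ and $h(t)$ for their values at level $j(t)$. These dimensions are admissible, and the indices of level 0 give $\sum_{t<N}b(t)\ge bB^J$.

**Variables.** The point $x$ consists of a *clock* $s\in\mathbb R$ and $2B$ *registers* for each level. A register of level $j$ is a block of coordinates that we write as $R_j\cdot(y,z)$, with $y\in\mathbb R^{b_j}$ and $z\in\mathbb R$. The total dimension is at most
$$1+2B\big(2b+(J+1)(b_*+2)\big)\le7Bb.$$
Assign to each index $t$ a register $(y_t,z_t)$ of its level. Indices with the same closer receive distinct registers, and so do the two indices of level $J$.

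**Schedule.** Starting at $s=0$, lay out consecutive intervals called *phases* $(t,k)$, for $t=1,\dots,N+1$ and $k=1,\dots,4$, in lexicographic order. Phase $(t,k)$ has length $\ell(t)$, where $\ell(N+1)=\ell_J$.

Let $\zeta_{t,k}(s)$ be the rescaled copy of $\rho$ that rises from 0 to 1 across phase $(t,k)$. Thus $0\le\zeta'_{t,k}\le2/\ell(t)$. Put $\sigma_0=1-\zeta_{1,3}$, and for $t\in[N]$ put
$$\sigma_t=\zeta_{t,1}-\zeta_{t+1,3},\qquad\gamma_t=\zeta_{t,2}-\zeta_{t+1,2},$$
$$a_t(s)=\Lambda Q^{3j(t)}\sigma_t(s)+h(t)\big(1-\zeta_{\mathrm{cl}(t),4}(s)\big)\int_{-\infty}^s\gamma_t.$$
For indices of level $J$, the factor containing $\mathrm{cl}(t)$ is omitted. The schedule has three properties.

- $\sigma_t=1$ on the support of $\gamma_t$.
- In the phases $(t,\cdot)$, only $\sigma_{t-1}$ and $\sigma_t$ can be nonzero among the $\sigma$'s.
- Both $a_t$ and $\sigma_t$ vanish before phase $(t,1)$ and after phase $(\mathrm{cl}(t),4)$. Hence two indices that share a register are never in use at the same time.

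Finally, define $\Phi$ by $\Phi(0)=0$ and $\Phi'=-1+2\zeta_{N+1,1}$.

**Losses.** With sums over the rows $(o,v^-,v^+)$ of its table $t$, client $i$ defines
$$U_{i,t}=1-\rho(z_t)\Big(4\sum\psi(y_t-\bar o)-3\Big),\qquad P_{i,t\to t\pm1}=\sqrt n\,\rho(z_t)\sum\psi(y_t-\bar o)\,\bar v^{\pm}.$$
It also sets $P_{i,0\to1}=\sqrt n\,\bar g_{i,1}$. Its loss is
$$
\begin{aligned}
f_i(x)={}&\Phi(s)+\sum_{\text{registers}}\frac R2\big(\|y\|^2+\theta z^2\big)+\sum_{t=1}^Na_t(s)\,U_{i,t}\\
&-\sum_{t\to t'}\sigma_t(s)\sigma_{t'}(s)\,R(t')\,\big\langle P_{i,t\to t'},\chi(y_{t'})\big\rangle .
\end{aligned}\tag{8}
$$
Here $R$ is the radius of the register. The last sum runs over $0\le t\le N$ and $1\le t'\le N$ with $|t-t'|=1$. We call the terms of the last two sums *barriers* and *pulls*.

The average $F$ is given by (8) with the client averages $U_t$ and $P_{t\to t'}$. From now on the instance is regular, so the closed balls of radius $3r$ around the distinct normalized labels of index $t$ are disjoint. Near the ball around $\bar o$,
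$$U_t=1-\rho(z_t)\big(4\omega\,\psi(y_t-\bar o)-3\big),\qquad P_{t\to t'}=\rho(z_t)\,\psi(y_t-\bar o)\,v,\qquad\|v\|\le1.\tag{9}$$
For the *true ball*, where $\bar o=u_t$, we have $\omega=1$ and $v=u_{t'}$. For a decoy ball, $\omega=1/n\le1/2$. Outside all the balls, (9) holds with $\psi=0$. In particular, $0\le U_t\le4$ and $\|P_{t\to t'}\|\le1$. Also $P_{0\to1}=u_1$.

### D.2 Bounding the Hessian and the Gap

The support of $\gamma_t$ has length $3\ell(t)+2\ell(t+1)$. For $t$ of level $j$, it follows that
$$a_t=O(Q^{4j}),\qquad|a_t'|=O(Q^j),\qquad|a_t''|=O(1).$$
The first two derivatives of $U_{i,t}$ in $(y_t,z_t)$ are bounded by absolute constants, because the bumps are disjoint. In the coordinates $x$, one barrier therefore has Hessian norm
$$O\big(|a_t''|+|a_t'|/R_j+a_t/R_j^2\big)=O(1).$$

At any $s$, at most $2B+2$ of the weights $a_t$ have a nonzero first or second derivative. The other nonzero barriers act on distinct registers, so their joint Hessian is block diagonal. All barriers together thus contribute $O(1)$.

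At most two pulls are active at any $s$. Each is $R(t')$ times a product of bounded smooth factors that vary on length scales at least $R(t')/Q^2$. Its Hessian therefore has norm $O(1)$ in $F$ and $O(\sqrt n)$ in $f_i$. The first two terms of (8) contribute $O(1)$. This proves property 1 of Lemma 2.

The total length of the phases is at most
$$4\Lambda^2\sum_{j=0}^J3B^{J-j}Q^{3j}\le24\Lambda^2B^J.$$
Hence $\Phi\ge-24\Lambda^2B^J$. The barriers are nonnegative, and the pulls sum to at least $-6R_J\ge-6B^J$. Since $F(0)=0$, property 2 follows.

### D.3 Registers at a Stationary Point

For the rest of the proof, fix $x$ with $\|\nabla F(x)\|\le\epsilon_0$. Say that index $t$ is *on* if $U_t<1/2$, and *off* otherwise.

Suppose $\sigma_t(s)=1$. Then at most one neighbor $t'$ of $t$ has $\sigma_{t'}(s)>0$. Let $q_t=\sigma_{t'}P_{t'\to t}$ be the incoming pull, with $q_t=0$ if there is no such neighbor.

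**Lemma 6.** *Suppose $\sigma_t(s)=1$ and $t$ has level $j$.*

1. *If $t$ is on, then $\|y_t-u_t\|\le3r$ and $U_t\le C/(\Lambda Q^j)$. Moreover, $\|P_{t\to t'}-u_{t'}\|\le C/\Lambda$ for each neighbor $t'\in[N]$.*
2. *If $\|q_t-u_t\|\le r/2$, then $t$ is on.*

*Proof.* Drop the subscript $t$ and put $A=a_t(s)/R_j\ge\Lambda Q^j$. Hold the clock and the other registers fixed. By (8) and (9), near the current point $F/R_j$ equals a constant plus
$$\tfrac12\|y\|^2+\tfrac\theta2z^2-\langle q,\chi(y)\rangle-A\,\rho(z)(\beta\psi-3).$$
Here $\psi$ stands for $\psi(y-\bar o)$, and $\beta$ combines the barrier with the outgoing pull. For large $\Lambda$,
$$|\beta-4\omega|\le3Q^2/A\le1/4.$$
So $\beta\ge15/4$ on the true ball, while $|\beta|\le9/4$ elsewhere. Stationarity and $R_j\ge1$ give
$$\big\|y-\mathrm D\chi(y)\,q-A\beta\rho(z)\nabla\psi\big\|\le\theta/2,\tag{10}$$
$$\big|\theta z-A\rho'(z)(\beta\psi-3)\big|\le\theta/2.\tag{11}$$

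*Part 1.* If $U<1/2$, then $y$ lies in the true ball, $\psi>7/8$ and $\rho(z)>1/2$. Since $\|y\|\le1+3r$ and $\|q\|\le1$, inequality (10) gives $\|\nabla\psi\|\le2/A$. By (7),
$$1-\psi\le c_\rho r\|\nabla\psi\|\le C/A.$$
Next, $\beta\psi-3\ge1/4$. If $z<1$, then (11) gives $\rho'(z)\le6\theta/A$, so $1-\rho(z)\le C/A$ by (7). The same bound is trivial for $z\ge1$. The claims now follow from
$$U\le(1-\rho(z))+4(1-\psi),\qquad P_{t\to t'}=\rho(z)\,\psi\,u_{t'}.$$

*Part 2.* Suppose first that $y$ lies outside the true ball. Then $3-\beta\psi\ge3/4$, and (11) gives
$$\theta z+\tfrac34A\rho'(z)\le\theta/2.$$
Hence $z\le1/2$, and either $z\le-1$ or $A\rho'(z)\le2\theta$. In both cases (7) gives $A\rho(z)\le2c_\rho\theta$. Therefore
$$\|A\beta\rho(z)\nabla\psi\|\le6c_\rho\theta/r=r/5.$$
By (10), $\|y-\mathrm D\chi(y)q\|\le r/4$. This forces $\|y\|\le2$, so $\mathrm D\chi(y)=I$ and $\|y-u\|\le3r/4$, a contradiction.

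Thus $y$ lies in the true ball. There $\mathrm D\chi=I$, $\beta>0$ and $\langle\nabla\psi,y-u\rangle\le0$. Taking the inner product of the vector in (10) with $y-u$ gives
$$\|y-u\|\le\|q-u\|+\theta/2\le r,$$
so $\psi=1$. Now (11) gives $\tfrac34A\rho'(z)\le\theta z+\theta/2$. Hence $z\ge-1/2$, and either $z\ge1$ or $A\rho'(z)\le2\theta$. By (7),
$$U=1-\rho(z)\le2c_\rho\theta/A<1/2.\qquad\square$$

For $2\le t\le N$, both $\sigma_{t-1}$ and $\sigma_t$ equal 1 during phase $(t,2)$. Take $\Lambda$ large enough that $C/\Lambda\le r/2$, and apply Lemma 6 in both directions. We obtain:

> **(H)** If $s$ lies in phase $(t,2)$ with $2\le t\le N$, then $t-1$ and $t$ are both on or both off. If $s$ lies in phase $(1,2)$, then index 1 is on.

The second statement holds because $q_1=u_1$ in phase $(1,2)$.

### D.4 Bounding the Clock Derivative

Differentiating $F$ in $s$ gives
$$\partial_sF=\Phi'(s)+\underbrace{\sum_th(t)\gamma_t(s)U_t}_{Y_1}-\underbrace{\sum_{t:\,j(t)<J}h(t)\,\zeta'_{\mathrm{cl}(t),4}(s)\,U_t\int_{\mathbb R}\gamma_t}_{Y_2}+Y_3,\tag{12}$$
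where $Y_3$ collects the terms that contain a derivative of some $\sigma_t$. Both $Y_1$ and $Y_2$ are nonnegative.

**Bounding $Y_3$.** At most one $\sigma_t$ changes at a time. The barriers contribute at most $8Q^3/\Lambda$ in absolute value, and the pulls at most $C/\Lambda^2$. Thus $|Y_3|\le1/4$ for large $\Lambda$.

**Bounding $Y_1$.** Call $t$ a *driver* if $\gamma_t(s)>0$. We always have $\sum_t\gamma_t\le1$, with equality from the end of phase $(1,2)$ to the end of phase $(N+1,1)$. There can be two drivers only in a phase $(t,2)$ with $2\le t\le N$. By (H), the drivers are therefore all on or all off.

If they are on, Lemma 6 gives $Y_1\le8C/\Lambda\le1/4$ for large $\Lambda$. If they are off, then $Y_1\ge\frac12\sum_th(t)\gamma_t$.

**Bounding $Y_2$.** This term vanishes unless $s$ lies in a phase $(p,4)$ where $p$ is a closer. In that phase, $p$ is the only driver and $\gamma_p=1$.

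Let $p$ have level $j+1$. Every $t$ closed by $p$ has $\int\gamma_t\le5\ell_j$, except for $t=p-1$, which has $\int\gamma_t\le5\ell_{j+1}$. These integrals sum to at most $10B\ell_j+5\ell_{j+1}=25\ell_{j+1}$. Therefore
$$Y_2\le h_j\cdot\frac2{\ell_{j+1}}\cdot4\cdot25\ell_{j+1}=200h_j=\frac{h(p)}4.$$

**Combining the bounds.** We substitute these estimates into (12).

*Case 1: $s$ lies after phase $(N+1,1)$.* Here $\Phi'=1$ and $Y_2=0$, so $\partial_sF\ge3/4$.

*Case 2: $s$ does not lie after phase $(N+1,1)$, and some driver is off.* By (H), $s$ lies after phase $(1,2)$, so $\sum_t\gamma_t=1$. Then $Y_1-Y_2\ge\frac14\sum_th(t)\gamma_t\ge2$. Hence $\partial_sF\ge-1+2-\frac14=\frac34$.

*Case 3: $s$ lies before phase $(N+1,1)$, and no driver is off.* Here $\Phi'=-1$, so $\partial_sF\le-1+\frac14+\frac14=-\frac12$.

Each case contradicts $|\partial_sF|\le\epsilon_0$. The only remaining possibility is that $s$ lies in phase $(N+1,1)$ and its driver $N$ is on. Lemma 6 then gives $\|y_N-\bar\kappa_N\|\le3r$. This is property 3, and it completes the proof of Lemma 2. $\square$
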